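# Recourse Can Be Robust for Most Users: An Exact, Dimension-Free Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who is rejected by a classifier should be told how to get accepted, and similar people should be told similar things. Fokkema, de Heide and van Erven proved that these two requirements, recourse and robustness, cannot in general hold for all users, and they warned that every user may be close to a point where the explanation jumps. We determine how many users have to be affected. For every classifier and every log-concave population, in any dimension, there is a counterfactual explanation that gives recourse to everyone for whom recourse exists and is $L$-Lipschitz at a fraction $\beta^{2/L}R_\beta$ of the users. Here $R_\beta$ is the fraction of users who still have recourse after the worst change of the classifier on a set of probability $\beta$. If the explanation must be $L$-Lipschitz everywhere, it can give recourse to a fraction $\beta^{1/L}R_\beta$. Both factors are optimal, already for Gaussian populations. The explanations are obtained by charging tolls at overcrowded counterfactuals. We also give a single method that works for all $L$ and is robust to model changes, and we extend the guarantees beyond log-concave populations. A by-product is a sharp, dimension-free Lipschitz bound for optimal transport maps outside a set of small measure.

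## 1 Introduction

When a machine learning system denies someone a loan or a job, a useful explanation says what the person can do about it. Such an explanation provides *recourse*: it proposes a change of the user's features $x\in\mathbb R^d$ that the user can afford and that leads to acceptance. It should also be *robust*, since advice that changes abruptly with $x$ treats similar users differently and is open to manipulation (Slack et al., 2021).

**Counterfactual Explanations.** We study methods that assign to each $x$ one recommended input $\xi(x)$ (Wachter et al., 2017). The difference $\varphi_f(x)=\xi(x)-x$ is an attribution vector. Fokkema et al. (2023) showed that there are continuous classifiers for which no continuous attribution method provides recourse to all users. Their positive results for users who can change several features require a unique nearest counterfactual, as happens when the accepted region is convex.

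**Robustness at Most Points.** The first way out that Fokkema et al. consider, in their Section 4.1, is to tolerate jumps if few users are affected. They find it unsatisfactory. The nearest counterfactual is discontinuous only on a null set, but every user may be close to this set. They conclude that stronger control of the discontinuities is needed. This leaves open whether the impossibility concerns a small minority of users or, for complex models in high dimension, nearly all of them.

**Main Contributions.** We answer this question for classification with a Euclidean budget. Our main result, Theorem 1 in Section 3, says the following for log-concave populations.

> *For every classifier there is a method that provides recourse whenever possible and is robust for almost as many users as have recourse that survives a small change of the classifier. The loss depends neither on the classifier nor on the dimension.*

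For example, let the population be standard Gaussian, let the classifier accept half of it, and let users move a distance of $3$. Then $96\%$ of all users can be given valid advice that moves by at most $100\|x'-x\|$ under every perturbation $x'$ of their input. This holds in every dimension and for every decision boundary.

Section 2 gives the definitions. Section 3 states the main result and shows that its trade-off is exactly optimal, and Section 4 discusses its assumptions. Section 5 constructs one method for all Lipschitz constants and applies the argument to general counterfactual objectives and to optimal transport. Section 6 treats populations that are not log-concave. The proofs are in the appendix.

### 1.1 Related Work

**Robustness to Input Changes.** Jiang et al. (2024) survey the area. Known guarantees for a single counterfactual concern linear models (Artelt et al., 2021) or convex sets of valid counterfactuals (Turbal et al., 2026). Leofante and Potyka (2024) obtain a weak form of robustness for general models by reporting all approximately optimal counterfactuals, usually an infinite set. We know of no earlier dimension-free guarantee for a single counterfactual and an arbitrary classifier.

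**Other Desiderata.** Validity after a change of the model (Upadhyay et al., 2021) is usually studied separately from robustness to inputs. Our results connect the two. The closest construction to ours is that of Ehyaei et al. (2025), who penalize crowding of counterfactuals through optimal transport and argue qualitatively for robustness when the transport map is regular. Our theorems cover the case where the map is necessarily discontinuous. That most inputs lie near any large class is a familiar consequence of concentration of measure (Mahloujifar et al., 2019), but this does not provide a stable choice of the nearby point.

**Regularity of Optimal Transport.** Dimension-free global Lipschitz bounds for transport maps need convexity or smoothness of the target (Caffarelli, 2000; Fathi et al., 2024; Gwóźdź, 2026). For rough targets there are qualitative partial regularity theorems (Figalli and Kim, 2010) and dimension-dependent bounds on singular sets (Carlier et al., 2024).

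We use several classical tools:

- transport under a density constraint (Caffarelli and McCann, 2010; De Philippis et al., 2016);
- the variational argument of Gangbo (1994);
- the Monge–Mather shortening principle (Villani, 2009, Chapter 8);
- the Jacobian inequality behind displacement convexity (McCann, 1997).

Section 5 also uses the contact-set idea of Alexandrov–Bakelman–Pucci estimates (Cabré, 1997). Our contribution is the trade-off these tools yield and the proof that it is exact.

## 2 Robust Recourse for a Population

**Setting.** The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex with non-empty interior, and $\|\cdot\|$ is the Euclidean norm. Users are drawn from a *population* $\mu$, a probability measure whose density $p$ is positive and continuous on the interior of $\mathcal X$ and zero elsewhere. It is *log-concave* if $\log p$ is concave on the interior. Gaussians and uniform distributions on convex bodies are examples.

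A model $f:\mathcal X\to\mathbb R$ accepts the set $U=\{f\ge0\}$. We assume only that $U$ is closed. With budget $\delta>0$, the options for recourse at $x$ are
$$T(x)=\{y\in U:\|x-y\|\le\delta\}.$$
This is the unconstrained classification setting of Fokkema et al. (2023).

A *method* is any map $\xi:\mathcal X\to\mathcal X$. It is *recourse sensitive* if $\xi(x)\in T(x)$ whenever $T(x)\neq\varnothing$. The original definition also allows the attribution $\xi(x)-x$ to be rescaled. We do not, because rescaling would make Lipschitz constants meaningless.

**Robustness at a Point.** We use the pointwise Lipschitz condition of Alvarez-Melis and Jaakkola (2018), without restricting the size of the perturbation.

**Definition 1.** A method $\xi$ is *$L$-robust at $x$* if $\|\xi(x')-\xi(x)\|\le L\|x'-x\|$ for all $x'\in\mathcal X$. The set of users who receive *robust recourse* is
$$G_L(\xi)=\{x\in\mathcal X:\ \xi(x)\in T(x)\text{ and $\xi$ is $L$-robust at $x$}\}.$$

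Users near a large jump do not belong to $G_L(\xi)$, so the definition accounts for the objection of Fokkema et al. The points where $\xi$ is $L$-robust form a closed set on which $\xi$ is continuous. Hence $G_L(\xi)$ is closed, and no measurability assumption on $\xi$ is needed.

**Stable Recourse.** Some recourse exists only because the model accepts a tiny set on which almost nobody lives. We will see that such recourse cannot in general be made robust. Our benchmark discounts it.

**Definition 2.** For $\beta\in(0,1)$, the *stable recourse rate* is
$$R_\beta=\inf_W\ \mu\{x:\operatorname{dist}(x,W)\le\delta\},$$
where $W$ ranges over the closed subsets of $U$ with $\mu(U\setminus W)\le\beta$.

Thus $R_\beta$ is the fraction of users who have recourse after an adversary reverses the model's decision for a fraction $\beta$ of the population.

**Remark.** Clearly $R_\beta\ge\mu\{x:\mu(T(x))>\beta\}$. If $U$ is the closure of its interior, it follows that $R_\beta$ tends to the fraction of all users with recourse as $\beta\downarrow0$.

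## 3 Recourse with Robustness for Every Classifier

### 3.1 Main Result

By the impossibility theorem, either robustness or recourse must fail for some users. We treat both choices.

**Theorem 1.** *Let $\mu$ be log-concave, and let the model $f$, the budget $\delta>0$ and $\beta\in(0,1)$ be arbitrary.*

*(a) For every $L>2$ there is a recourse sensitive method $\xi$ with*
$$\mu(G_L(\xi))\ge\beta^{2/L}R_\beta .$$

*(b) For every $L>1$ there is an $L$-Lipschitz method $\xi$ with*
$$\mu(G_L(\xi))\ge\beta^{1/L}R_\beta .$$

Relative to $R_\beta$, robustness therefore costs at most a fraction $2\log(1/\beta)/L$ of the users. For Gaussian populations the guarantee can be stated in terms of the acceptance rate alone. Let $\Phi$ be the standard normal distribution function.

**Corollary 2 (Gaussian Populations).** *Let $\mu$ be Gaussian with covariance $0\prec\Sigma\preceq\sigma^2I$, and let $\mu(U)\ge q>\beta$. Then the methods of Theorem 1 satisfy*
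$$\mu(G_L(\xi))\ge\beta^{a}\,\Phi\big(\Phi^{-1}(q-\beta)+\delta/\sigma\big),$$
*with $a=2/L$ in case (a) and $a=1/L$ in case (b).*

Indeed, every $W$ in Definition 2 has $\mu(W)\ge q-\beta$. By the Gaussian isoperimetric inequality (Borell, 1975), its $\delta$-neighbourhood has measure at least $\Phi(\Phi^{-1}(q-\beta)+\delta/\sigma)$. The figure in the introduction is the case $q=1/2$, $\beta=1/4$, $\delta=3\sigma$, $L=100$.

### 3.2 Matching Impossibility Result

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$.

**Theorem 3.** *Let $q\in(0,1)$ and $\delta,L,\varepsilon>0$. For all sufficiently large $d$ there is a continuous piecewise linear model on $\mathbb R^d$ with $\gamma_d(U)\ge q$, under which every user has recourse, such that*

*(a) every recourse sensitive method has $\gamma_d(G_L(\xi))\le q^{2/L}+\varepsilon$;*

*(b) every method, Lipschitz or not, has $\gamma_d(G_L(\xi))\le q^{1/L}+\varepsilon$.*

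Take $q$ slightly larger than $\beta$, and then take $\delta$ large. Isoperimetry makes $R_\beta$ arbitrarily close to $1$, uniformly in $d$. Hence neither factor in Theorem 1 can be increased for any admissible pair $(\beta,L)$.

In particular, consider the largest fraction of users that can be guaranteed robust recourse, over all standard Gaussian populations and all models with acceptance rate at least $q$. As $\delta\to\infty$, it converges to exactly $q^{2/L}$ for recourse sensitive methods and to exactly $q^{1/L}$ for $L$-Lipschitz methods.

### 3.3 Analytical Examples

**Example 1 (Nearest Counterfactuals).** Let $\mu=\gamma_d$ and $U=\{x_1\ge0\}\cup\frac1d\mathbb Z^d$, and fix $L>2$. If $x_1<-1/\sqrt d$, the nearest counterfactual rounds $x$ to the lattice. It is not $L$-robust if one of $x_2,\dots,x_d$ lies at distance less than $1/(Ld)$ from a rounding threshold. These events are independent, and their probability tends to $2/L$. So as $d\to\infty$, the nearest counterfactual fails to be $L$-robust for almost all rejected users. A method that ignores the lattice is $1$-Lipschitz.

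**Example 2 (The Extremal Model).** The model in Theorem 3 accepts a user whose largest feature exceeds all the others by a margin $g$. Raising the largest feature always provides recourse. The difficulty is that in high dimension many features compete for first place, and every method has to choose among them.

### 3.4 Proof Idea for Theorem 1

In Example 1, many users are sent to a very small set. We prevent this by charging a toll $c(y)\ge0$ for recommending $y$, and letting user $w$ minimize $\|w-y\|^2+c(y)$. The tolls can be chosen so that no region receives more than $1/\beta$ times its own population. A toll is needed only where this capacity is reached, so the tolled part of $U$ has measure at most $\beta$. Therefore a fraction at least $R_\beta$ of the users can afford a toll-free option, and they all choose a counterfactual within budget.

Now move each of these users a fraction $s$ of the way from $w$ to their choice $y$. At the new point $x$, and with tolls scaled by $1-s$, the choice $y$ beats every alternative $y'$ by $s\|y-y'\|^2$. This margin makes the method $2/s$-robust at $x$.

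It remains to measure the set of such points $x$. Moving all the way compresses the population by a factor of at most $1/\beta$. By log-concavity of $p$ and of the determinant, moving a fraction $s$ of the way compresses it by at most $\beta^{-s}$. So the robust points have measure at least $\beta^sR_\beta$.

## 4 Discussion

**Must Fragile Recourse Be Discounted?** Yes. In Theorem 3 with small $q$, everyone has recourse and almost nobody can receive it robustly. So $R_\beta$ cannot be replaced by the fraction of all users with recourse.

**Is an Assumption on the Population Needed?** Yes. Take the model of Theorem 3 with very small $q$ and large $\delta$, and let $\mu=\frac12\gamma_d+\frac12\gamma_d(\,\cdot\mid U)$. Any $W$ admissible for $\beta=1/4$ has $\gamma_d(W)\ge q/2$. Since $\mu\le\gamma_d/q$, isoperimetry shows that $R_{1/4}$ is close to $1$. Yet no method gives robust recourse to much more than half of this population. Section 6 quantifies the effect of departures from log-concavity.

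**What about Other Costs and Constraints?** Mahalanobis distances reduce to our setting by a linear change of variables. If some features are immutable, Theorem 1 can be applied conditionally on them, which gives robustness to perturbations of the mutable features.

Sparsity constraints behave differently. Let $\mu=\gamma_2$, $f(x)=x_1\sin(Nx_2)-1$ and $\delta\ge2$, and allow only one feature to change. A user with $|x_1|<1$ must move $x_1$ to the side given by the sign of $\sin(Nx_2)$. If $N>\pi L/2$, no recourse sensitive method gives $L$-robust recourse to any such user.

## 5 One Method for All Levels of Robustness

The method in Theorem 1(a) depends on $L$. With a slightly larger exponent, a single method works for all $L$, and its recommendations also survive changes of the model.

**Theorem 4.** *In the setting of Theorem 1 there are a recourse sensitive method $\xi$ and a Borel set $S$ of users such that:*

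1. *$\mu(S\cap G_L(\xi))\ge\beta^{2/(L-2)}R_\beta$ for all $L>2$ simultaneously;*
2. *for every Borel model $f'$,*
$$\mu\{x\in S:f'(\xi(x))<0\}\le\mu\{y\in U:f'(y)<0\}/\beta .$$

The same argument applies to methods that minimize squared distance plus a loss, in the style of Wachter et al. (2017). The loss may encode a target score in regression, a target class, or plausibility.

**Theorem 5.** *Let $\mu$ be log-concave, let $\ell:\mathcal X\to\mathbb R$ be bounded and lower semicontinuous, and let $\beta\in(0,1)$. There is a bounded lower semicontinuous $c\ge\ell$ with $\mu\{c\neq\ell\}\le\beta$ such that any method*
$$\xi(x)\in\operatorname*{argmin}_{y\in\mathcal X}\ \|x-y\|^2+c(y)$$
*is, for every $L>2$, $L$-robust on a set of measure at least $\beta^{2/(L-2)}$.*

Finally, we obtain a statement about optimal transport. The *Brenier map* from $\mu$ to $\nu$ is the almost everywhere unique gradient of a convex function that pushes $\mu$ forward to $\nu$ (Brenier, 1991).

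**Theorem 6.** *Let $\mu$ be log-concave, let $\beta\in(0,1)$, and let $\nu\le\mu/\beta$ be a probability measure. For every $L>1$, the Brenier map from $\mu$ to $\nu$ is $L$-Lipschitz on a set of $\mu$-measure at least $\beta^{1/(L-1)}$. No larger function of $\beta$ and $L$ has this property.*

## 6 Populations That Are Not Log-Concave

Only the behaviour of $p$ along segments of length at most $\delta$ matters. For $w$ in the interior of $\mathcal X$, define the *defect*
$$\Delta(w)=\sup_{y,s}\ \frac{(1-s)\log p(w)+s\log p(y)-\log p((1-s)w+sy)}{s},$$
where $s\in(0,1)$ and $y$ ranges over interior points with $\|y-w\|\le\delta$. Then $\Delta\ge0$, and $\Delta=0$ for log-concave populations. Write $\bar\Delta=\int\Delta\,d\mu$.

**Theorem 7.** *For an arbitrary population, Theorems 1 and 4 hold with each lower bound of the form $\beta^aR_\beta$ replaced by*
$$R_\beta-a\big(\log(1/\beta)+\bar\Delta\big).$$

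The average defect is small for standard multimodal populations.

**Proposition 8.**

*(a) If $\log p(x)-\kappa\|x\|^2/2$ is concave for some $\kappa\ge0$, then $\bar\Delta\le\kappa\delta^2/2$.*

*(b) Let $\mu$ be the convolution of $N(0,\sigma^2I)$ with a probability measure whose support has $k\le\infty$ points. Then, with $r=\delta/\sigma$,*
$$\bar\Delta\le2r\sqrt{\min\{2\log k,\ d\}}+2r^2 .$$

Part (b) does not restrict the locations or weights of the components. For a Gaussian kernel density estimate from any $k$ data points, the guarantee is still independent of the dimension.

## 7 Conclusion

For unconstrained classification and log-concave populations, the conflict between stable recourse and robustness can always be confined to a fraction $O(\log(1/\beta)/L)$ of the users, and we determined the worst case exactly. It suffices to prevent too many users from being sent to the same place.

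These are existence results. The tolls maximize an explicit concave functional, but we do not show that they can be computed or learned efficiently in high dimension. We also do not control which users are left out. Both questions remain open, as does the trade-off for non-Euclidean costs.

## A Proof of Theorem 1

A *price* is a lower semicontinuous function $c:\mathcal X\to[0,\infty]$ that is finite somewhere. Put
$$Qc(x)=\min_{y\in\mathcal X}\ \|x-y\|^2+c(y),$$
and call any minimizer a *$c$-choice at $x$*. The function $\psi_c(x)=(\|x\|^2-Qc(x))/2$ is finite on $\mathbb R^d$ and is a maximum of affine functions. So it is convex, and every $c$-choice at $x$ is a subgradient of $\psi_c$ at $x$.

We use two standard facts about a convex function $\psi:\mathbb R^d\to\mathbb R$.

- **Alexandrov's theorem** (Villani, 2009, Theorem 14.25). At almost every point, $\nabla\psi$ exists and has a derivative $\nabla^2\psi$, which is symmetric and positive semidefinite.
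- **Area formula** (Federer, 1969, 3.1.8 and 3.2.5). For any compact set $K$ of such points,
$$\mu(\nabla\psi(K))\le\int_Kp(\nabla\psi(w))\det\nabla^2\psi(w)\,dw,\tag{1}$$
with equality if $\nabla\psi$ is injective on $K$.

Fix a $\sigma$-compact set $D_c$ of such points for $\psi_c$, contained in the interior of $\mathcal X$, with $\mu(D_c)=1$. On $D_c$ the $c$-choice is unique and equals $y_c:=\nabla\psi_c$. This map is continuous on $D_c$.

We say that $c$ is *uncongested* if
$$\mu\{x\in D_c:y_c(x)\in E\}\le\mu(E)/\beta\qquad\text{for all Borel }E\subseteq\mathcal X .$$

**Lemma 9 (Tolls).** *Let $\ell:\mathcal X\to[0,B]$ be lower semicontinuous. There is an uncongested price $c$ with $\ell\le c\le B$ and $\mu\{c>\ell\}\le\beta$.*

*Proof.* We maximize
$$\mathcal J(c)=\int Qc\,d\mu-\frac1\beta\int(c-\ell)\,d\mu$$
over the bounded prices $c\ge\ell$.

*Existence.* On $\mathcal X$ we have $Qc\le c$ and $Q(\min\{c,B\})=\min\{Qc,B\}$. Truncating $c$ at $B$ therefore lowers $Qc$ pointwise by no more than it lowers $c$. As $\beta<1$, this does not decrease $\mathcal J$. For $c\le B$, let
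$$k(y)=\sup_{x\in\mathcal X}\big(Qc(x)-\|x-y\|^2\big)_+ .$$
Then $0\le k\le c$, and $Qk\ge Qc$ on $\mathcal X$. So replacing $c$ by $\max\{\ell,k\}$ does not decrease $\mathcal J$ either. Moreover, $k$ is a supremum of $2\sqrt B$-Lipschitz functions.

Hence there is a maximizing sequence $c_n=\max\{\ell,k_n\}$ in which each $k_n:\mathcal X\to[0,B]$ is $2\sqrt B$-Lipschitz. By Arzelà–Ascoli, a subsequence of $c_n$ converges locally uniformly to a price $c$ with $\ell\le c\le B$. All choices at $x\in\mathcal X$ lie within distance $\sqrt B$ of $x$, so $Qc_n\to Qc$ pointwise on $\mathcal X$. By bounded convergence, $c$ is a maximizer.

*The tolled set is small.* Let $c_\varepsilon=\max\{\ell,c-\varepsilon\}$. Then $Qc_\varepsilon\ge Qc-\varepsilon$, so
$$0\ge\mathcal J(c_\varepsilon)-\mathcal J(c)\ge-\varepsilon+\frac\varepsilon\beta\,\mu\{c-\ell\ge\varepsilon\}.$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\mu\{c>\ell\}\le\beta$.

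*The price is uncongested.* Let $h\ge0$ be bounded and continuous, let $x\in D_c$, and let $y_\varepsilon$ be a $(c+\varepsilon h)$-choice at $x$. Then
$$Q(c+\varepsilon h)(x)-Qc(x)\ge\varepsilon h(y_\varepsilon)\quad\text{and}\quad\|x-y_\varepsilon\|^2+c(y_\varepsilon)\le Qc(x)+\varepsilon\sup h .$$
The second inequality, lower semicontinuity and uniqueness of the $c$-choice imply $y_\varepsilon\to y_c(x)$ as $\varepsilon\downarrow0$. Fatou's lemma and maximality of $c$ now give
$$\int h(y_c)\,d\mu\le\liminf_{\varepsilon\downarrow0}\int\frac{Q(c+\varepsilon h)-Qc}{\varepsilon}\,d\mu\le\frac1\beta\int h\,d\mu .$$
Since $h$ was arbitrary, $c$ is uncongested. ∎

**Lemma 10 (Margin).** *Let $s\in(0,1)$, let $y$ be a $c$-choice at $w\in\mathcal X$, and let $x=(1-s)w+sy$.*

*(i) The point $y$ is the unique $(1-s)c$-choice at $x$.*

*(ii) If $x',y'\in\mathcal X$ satisfy $\|x'-y'\|^2+(1-s)c(y')\le\|x'-y\|^2+(1-s)c(y)$, then $\|y'-y\|\le\frac2s\|x'-x\|$.*

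*(iii) If $y'$ is a $c$-choice at $w'\in\mathcal X$ and $x'=(1-s)w'+sy'$, then $\|y'-y\|\le\frac1s\|x'-x\|$.*

*Proof.* For every $y'\in\mathcal X$,
$$\|x-y'\|^2=(1-s)\|w-y'\|^2+s\|y-y'\|^2-s(1-s)\|w-y\|^2 .$$
Add $(1-s)c(y')$ and use that $y$ is optimal at $w$. This gives
$$\|x-y'\|^2+(1-s)c(y')\ \ge\ \|x-y\|^2+(1-s)c(y)+s\|y-y'\|^2,\tag{2}$$
which proves (i).

Combining (2) with the hypothesis of (ii) gives $s\|y'-y\|^2\le2\langle x'-x,y'-y\rangle$. In (iii), adding (2) to its counterpart for $(x',y')$ gives $2s\|y'-y\|^2\le2\langle x'-x,y'-y\rangle$. Both claims follow by Cauchy–Schwarz. ∎

The next lemma is stated with the defect $\Delta$ of Section 6. Theorem 1 needs only part (i), with $\Delta=0$.

**Lemma 11 (Volume).** *Let $c$ be a price, let $s\in(0,1)$, and let $A\subseteq D_c$ be $\sigma$-compact. Put $F(w)=(1-s)w+sy_c(w)$. Assume that $\mu$ is log-concave, or that $\|y_c(w)-w\|\le\delta$ on $A$.*

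*(i) If $c$ is uncongested, then $\mu(F(A))\ge\int_A(\beta e^{-\Delta})^{s}\,d\mu$.*

*(ii) If $(1-s)c$ is uncongested, then $\mu(F(A))\ge\int_A(\beta e^{-\Delta})^{s/(1-s)}\,d\mu$.*

*Proof.* Let $H=\nabla^2\psi_c$, and define on $A$
$$j=p(y_c)\det H,\qquad J=p(F)\det\big((1-s)I+sH\big).$$
Since $F(w)$ is an interior point of $\mathcal X$, we have $0<J<\infty$. The map $F$ is the gradient of a strongly convex function, so it is injective. By (1), for compact $K\subseteq A$,
$$\mu(y_c(K))\le\int_Kj\,dw,\qquad\mu(F(K))=\int_KJ\,dw.\tag{3}$$
The equality extends to $A$ by monotone convergence.

Each eigenvalue $\lambda\ge0$ of $H$ satisfies $1-s+s\lambda\ge\lambda^s$. Also $p(F)\ge e^{-s\Delta}p(y_c)^sp^{1-s}$. This is trivial if $y_c(w)$ lies on the boundary of $\mathcal X$, where $p=0$. Otherwise it follows from log-concavity or from the definition of $\Delta$. Therefore
$$J\ge(e^{-\Delta}j)^s\,p^{1-s}\quad\text{on }A.\tag{4}$$

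In case (i), all users in $K$ choose points of $y_c(K)$, so $\beta\mu(K)\le\mu(y_c(K))$. Since $K$ is arbitrary, (3) gives $j\ge\beta p$ almost everywhere on $A$. Then (4) gives $J\ge(\beta e^{-\Delta})^sp$.

In case (ii), Lemma 10(i) shows that the $(1-s)c$-choices of all users in $F(K)$ lie in $y_c(K)$. So $\beta\mu(F(K))\le\mu(y_c(K))$, and (3) gives $j\ge\beta J$ almost everywhere on $A$. Substituting in (4) and dividing by $J^s$ gives $J\ge(\beta e^{-\Delta})^{s/(1-s)}p$.

Integration over $A$ completes both cases. ∎

*Proof of Theorem 1.* Apply Lemma 9 with $B=\delta^2$ and $\ell=\delta^2\mathbf 1_{\mathcal X\setminus U}$, which is lower semicontinuous because $U$ is closed. The resulting price $c$ is uncongested. The set $W=\{c=0\}$ is closed, and
$$c\ge\delta^2\text{ outside }U,\qquad W\subseteq U,\qquad\mu(U\setminus W)\le\beta.\tag{5}$$

Let $A=\{w\in D_c:\operatorname{dist}(w,W)<\delta\}$. The level set $\{\operatorname{dist}(\cdot,W)=\delta\}$ is Lebesgue null. Indeed, the gradient of the distance function has norm one almost everywhere outside $W$, and it vanishes almost everywhere on a level set. Hence $\mu(A)\ge R_\beta$.

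For $w\in A$ we have $Qc(w)<\delta^2$, so $y_c(w)\in U$ and $\|w-y_c(w)\|<\delta$. Let $s\in(0,1)$, and let $F$ be as in Lemma 11. Then
$$y_c(w)\in U\quad\text{and}\quad\|F(w)-y_c(w)\|<(1-s)\delta\qquad(w\in A).\tag{6}$$
Lemma 11(i) gives $\mu(F(A))\ge\beta^sR_\beta$. It remains to construct $\xi$ with $F(A)\subseteq G_L(\xi)$.

*(a)* Take $s=2/L$. If $T(x)\neq\varnothing$, choose
$$\xi(x)\in\operatorname*{argmin}_{y\in T(x)}\ \|x-y\|^2+(1-s)c(y),\tag{7}$$
which is possible because $T(x)$ is compact. Otherwise put $\xi(x)=x$. This method is recourse sensitive, and $\|\xi(x)-x\|\le\delta$ everywhere.

Let $w\in A$, $x=F(w)$ and $y=y_c(w)$. By (6) and Lemma 10(i), $\xi(x)=y\in T(x)$. Take any $x'\in\mathcal X$ and write $r=\|x'-x\|$.

If $y\in T(x')$, then Lemma 10(ii) applies with $y'=\xi(x')$ and gives $\|\xi(x')-y\|\le Lr$.

If $y\notin T(x')$, then $\|x'-y\|>\delta$, so $r>s\delta$ by (6). In this case
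$$\|\xi(x')-y\|\le\delta+r+(1-s)\delta\le r+\frac{2-s}{s}\,r=Lr .$$
Thus $x\in G_L(\xi)$.

*(b)* Take $s=1/L$. By Lemma 10(iii), the map $F(w)\mapsto y_c(w)$ is well defined and $L$-Lipschitz on $F(A)$. By Kirszbraun's theorem (Federer, 1969, 2.10.43), it extends to an $L$-Lipschitz map $\mathbb R^d\to\mathbb R^d$. Let $\xi$ be this extension followed by the projection onto $\mathcal X$. Then $\xi$ is $L$-Lipschitz, and $F(A)\subseteq G_L(\xi)$ by (6). ∎

## B Proof of Theorem 3

Let $M(x)=\max_ix_i$, and let $e_1,\dots,e_d$ be the standard basis. Under $\gamma_d$, we have $M/\sqrt{2\log d}\to1$ in probability. We also use the shift formula
$$\gamma_d(E-te_i)=\int_Ee^{tx_i-t^2/2}\,d\gamma_d(x).\tag{8}$$

Choose $0<b<\log(1/q)$ and $\theta\in(0,1)$ such that $e^{-\theta^2ab}\le q^a+\varepsilon/2$ for both $a=1/L$ and $a=2/L$. Put $g=b/\sqrt{2\log d}$ and
$$f(x)=x_{(1)}-x_{(2)}-g,$$
where $x_{(1)}\ge x_{(2)}$ are the two largest coordinates.

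*The accepted set.* The set $U$ is the disjoint union of the sets
$$U_i=\{y:y_i\ge y_j+g\text{ for all }j\ne i\}=\{x:x_i=M(x)\}+ge_i .$$
So every user has recourse once $g\le\delta$. By (8), $\gamma_d(U)=\int e^{-gM-g^2/2}\,d\gamma_d$. Since $gM\to b$ in probability, $\liminf_d\gamma_d(U)\ge e^{-b}>q$.

If $y\in U_i$ and $y'\in U_j$ with $i\ne j$, then $\langle y-y',e_i-e_j\rangle\ge2g$. Hence
$$\|y-y'\|\ge\sqrt2\,g.\tag{9}$$

*Disjoint translates.* Let $\xi$ be a method, $G=G_L(\xi)$ and $G^i=\{x\in G:\xi(x)\in U_i\}$. These closed sets partition $G$. Let $a=2/L$ in case (a) and $a=1/L$ in case (b), and put $t=\theta ag$. We claim that the sets $G^i-te_i$ are pairwise disjoint.

If not, there are $x\in G^i$ and $x'\in G^j$ with $i\ne j$ and $\|x-x'\|=\sqrt2\,t$. In case (b), robustness at $x$ gives $\|\xi(x)-\xi(x')\|\le\theta\sqrt2\,g$, contradicting (9).

In case (a), the midpoint $m=(x+x')/2$ has recourse, so $\xi(m)\in U_k$ for some $k$. Robustness at $x$ and at $x'$ puts $\xi(m)$ within distance $Lt/\sqrt2=\theta\sqrt2\,g$ of both $\xi(x)$ and $\xi(x')$. By (9), $k=i$ and $k=j$, a contradiction.

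*Counting.* For $x\in G^i$, the largest coordinate of $\xi(x)$ is the $i$-th, and $\|\xi(x)-x\|\le\delta$. So $x_i\ge M(x)-2\delta$. By the claim and (8),
$$1\ge\sum_i\gamma_d(G^i-te_i)\ge\int_Ge^{Z}\,d\gamma_d,\qquad Z=t(M-2\delta)-t^2/2 .$$
Consequently
$$\gamma_d(G)\le e^{-\theta^2ab}+\gamma_d\{Z<\theta^2ab\}.$$
The variable $Z$ does not depend on $\xi$, and it tends to $\theta ab$ in probability. So the last term is at most $\varepsilon/2$ for large $d$. ∎

## C Proofs of Section 5

*Proof of Theorem 4.* Let $c$ be the uncongested price from the proof of Theorem 1. Let $\xi(x)$ minimize $\|x-y\|^2+c(y)$ over $T(x)$, with $\xi(x)=x$ if $T(x)$ is empty. Put $S=\{x\in D_c:Qc(x)<\delta^2\}$. For $x\in S$ we have $y_c(x)\in T(x)$, so $\xi=y_c$ on $S$. Property 2 follows because $c$ is uncongested.

Fix $L>2$, and put $s=2/L$ and $\tilde c=c/(1-s)$. The price $\tilde c$ also satisfies (5), with the same $W$. Define $A$ and $F$ as in the proof of Theorem 1, with $\tilde c$ in place of $c$. Then (7) is exactly our method $\xi$. The proofs that $\mu(A)\ge R_\beta$ and $F(A)\subseteq G_L(\xi)$ used only (5), so both statements remain true.

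For $w\in A$ and $y=y_{\tilde c}(w)$,
$$Qc(F(w))\le(1-s)^2\|w-y\|^2+(1-s)\tilde c(y)\le Q\tilde c(w)<\delta^2 .$$
So $F(A)\cap D_c\subseteq S$. Since $(1-s)\tilde c=c$ is uncongested, Lemma 11(ii) gives $\mu(F(A))\ge\beta^{s/(1-s)}R_\beta$. Finally, $s/(1-s)=2/(L-2)$. ∎

*Proof of Theorem 5.* After adding a constant we may assume $\ell\ge0$. Take $c$ from Lemma 9. For $s=2/L$, apply Lemmas 10 and 11 to $\tilde c=c/(1-s)$ with $A=D_{\tilde c}$. By Lemma 10(i) and (ii), $\xi$ is $L$-robust at every point of $F(A)$. By Lemma 11(ii), $\mu(F(A))\ge\beta^{2/(L-2)}$. ∎

*Proof of Theorem 6.* Let $\tau=\nabla\psi$ be the Brenier map.

*Compact support.* Suppose $\nu$ has compact support $K\subseteq\mathcal X$, and let $\psi^*$ be the convex conjugate of $\psi$. Define $c(y)=2\psi^*(y)-\|y\|^2+C$ on $K$ and $c=\infty$ elsewhere, with $C$ chosen so that $c\ge0$. For $\mu$-almost every $x$, the point $\tau(x)$ lies in $K$ and maximizes $\langle x,y\rangle-\psi^*(y)$. So $c$ is a price and $\tau=y_c$ almost everywhere. It is uncongested because $\nu\le\mu/\beta$.

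Put $s=1/L$, and apply Lemmas 10 and 11 to $\tilde c=c/(1-s)$ with $A=D_{\tilde c}$. By Lemma 10(i) and (iii), $y_c$ is $L$-Lipschitz on $F(A)\cap D_c$. By Lemma 11(ii), this set has measure at least $\beta^{1/(L-1)}$.

*General case.* Let $\nu_n$ be $\nu$ conditioned on the ball of radius $n$. Then $\nu_n\le\mu/\beta_n$ with $\beta_n\to\beta$. All these measures have uniformly bounded second moments, since $\mu$ is log-concave. By stability of optimal maps under weak convergence of the target (Villani, 2009, Corollary 5.23), the Brenier maps $\tau_n$ converge to $\tau$ in $\mu$-probability. Pass to a subsequence that converges almost everywhere.

By the compact case and Kirszbraun's theorem, $\tau_n$ agrees with a globally $L$-Lipschitz map $\bar\tau_n$ on a set $E_n$ with $\mu(E_n)\ge\beta_n^{1/(L-1)}$. Along every subsequence, $\limsup E_n$ has measure at least $\beta^{1/(L-1)}$.

In particular, some point of convergence lies in infinitely many $E_n$. The corresponding maps $\bar\tau_n$ are bounded at this point. By Arzelà–Ascoli, a further subsequence converges to an $L$-Lipschitz map $\bar\tau$. Then $\tau=\bar\tau$ almost everywhere on $\limsup E_n$, taken along this subsequence.

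*Optimality.* Let $\mu$ be the product of $d$ standard exponential distributions, and let $b=\log(1/\beta)$. Let $\tau$ be the gradient of the convex function $\|x\|^2/2+b\max_ix_i$. It adds $b$ to the largest coordinate, and it pushes $\mu$ forward to a measure $\nu\le e^b\mu$.

Suppose $\tau$ is $L$-Lipschitz on a Borel set $E\subseteq[0,\infty)^d$, and let $0<t<b/(L-1)$. Let $E^i$ consist of the points of $E$ whose unique largest coordinate is the $i$-th and is at least $t$. The sets $E^i-te_i$ are pairwise disjoint. Otherwise, two points of $E$ at distance $\sqrt2\,t$ would have images at distance $\sqrt2(t+b)>L\sqrt2\,t$.

Since $\mu(E^i-te_i)=e^t\mu(E^i)$, we get
$$\mu(E)\le e^{-t}+(1-e^{-t})^d .$$
Let $d\to\infty$ and then $t\uparrow b/(L-1)$. ∎

## D Proofs of Section 6

*Proof of Theorem 7.* In the proofs of Theorems 1 and 4, log-concavity was used only to set $\Delta=0$ in Lemma 11. All users in $A$ move less than $\delta$, so that lemma applies to every population. With the relevant exponent $a$, the inequality $e^{-t}\ge1-t$ gives
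$$\mu(F(A))\ge\int_A(\beta e^{-\Delta})^a\,d\mu\ge R_\beta-a\big(\log(1/\beta)+\bar\Delta\big).\qquad∎$$

*Proof of Proposition 8.* (a) By the concavity assumption, the numerator in the definition of $\Delta$ is at most $\kappa s(1-s)\|y-w\|^2/2$.

(b) By scaling, assume $\sigma=1$ and $\delta=r$. Write a random user as $w=\vartheta+Z$, where $\vartheta$ has the mixing distribution and $Z\sim\gamma_d$ is independent of it. Then
$$\log p(w+h)-\log p(w)=\Lambda(h)-\|h\|^2/2,\qquad\Lambda(h)=\log\mathbb E\big[e^{\langle\vartheta-w,h\rangle}\mid w\big].$$
For $y=w+h$, the quotient in the definition of $\Delta$ is therefore at most $\Lambda(h)-\Lambda(sh)/s$.

Let $m=\mathbb E[\vartheta\mid w]$, and let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $w$. Jensen's inequality gives $\Lambda(sh)/s\ge\langle m-w,h\rangle$. Applying it again,
$$\Delta(w)\le\sup_{\|h\|\le r}\log\mathbb E\big[e^{\langle\vartheta-m,h\rangle}\mid w\big]\le\log\mathbb E\big[e^{r\|\vartheta-\vartheta'\|}\mid w\big].$$
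Hence $\bar\Delta\le\log\mathbb E\,e^{r\|\vartheta-\vartheta'\|}$.

Let $e(u,u')$ be the unit vector pointing from $u$ to $u'$, with $e(u,u)=0$. Put $N(u,z)=\sup_{u'}\langle z,e(u,u')\rangle$, where $u'$ ranges over the support of the mixing distribution. With $Z'=w-\vartheta'$ we have $\vartheta'-\vartheta=Z-Z'$, so
$$\|\vartheta-\vartheta'\|=\langle Z,e(\vartheta,\vartheta')\rangle+\langle Z',e(\vartheta',\vartheta)\rangle\le N(\vartheta,Z)+N(\vartheta',Z').$$
The pairs $(\vartheta,Z)$ and $(\vartheta',Z')$ have the same law. By Cauchy–Schwarz,
$$\bar\Delta\le\log\mathbb E\,e^{2rN(\vartheta,Z)}.$$

For fixed $u$, the function $N(u,\cdot)$ is $1$-Lipschitz. Its Gaussian mean is at most $\mathbb E\|Z\|\le\sqrt d$. The mean is also at most $\sqrt{2\log k}$, because $N(u,Z)$ is a maximum of $k$ centred Gaussians of variance at most one. The Gaussian concentration inequality $\log\mathbb Ee^{\lambda N}\le\lambda\mathbb EN+\lambda^2/2$, applied conditionally on $\vartheta$ with $\lambda=2r$, completes the proof. ∎
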